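# A short proof of the Lipschitzian bounds for the dual pair in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, Ridolfi and Vera de Serio estimated the exact Lipschitzian bound and the coderivative norm of the dual feasible set mapping of a linear program in a Banach space. Their program has a bounded family of constraint functionals and a closed convex cone spanned by a bounded set that is strongly separated from the origin. We give a short, self-contained proof of their estimates under the same assumptions. It uses one separation, one convex combination and one weak\* limit, and it also yields their exact formula for the primal mapping. For the dual mapping, we prove in addition that the two constants coincide when the unit vectors of the cone form a weak\*-closed subset of the bidual, without the interiority hypothesis of the original result. An example in Hilbert space shows that in general they can lie at opposite ends of the estimate.

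*MSC:* 90C34, 90C48, 90C31, 49J53

*Keywords:* Infinite-dimensional programming; Dual pair; Lipschitz-like property; Coderivative; Strong Slater condition

## 1. Introduction

Consider the linear program

$$P:\quad \operatorname{Sup}\ \langle \bar c^*,x\rangle\quad\text{s.t.}\quad \langle a_t^*,x\rangle\le \bar b_t,\ \ t\in T,\qquad x\in Q,$$

where $X$ is a real Banach space, $Q\subset X$ is a closed convex cone, $T$ is a nonempty set, $\bar c^*\in X^*$, and $\{a_t^*:t\in T\}$ is bounded in $X^*$. These assumptions hold throughout. The formula $Ax:=(\langle a_t^*,x\rangle)_{t\in T}$ defines a bounded operator $A:X\to\ell_\infty(T)$. For $\bar b\in\ell_\infty(T)$, the dual of $P$ is

$$D:\quad \operatorname{Inf}\ \langle\mu,\bar b\rangle\quad\text{s.t.}\quad A^*\mu\in\bar c^*-Q^\circ,\qquad \mu\in\ell_\infty(T)^*,\ \ \mu\ge0,$$

where $Q^\circ:=\{q^*\in X^*:\langle q^*,q\rangle\le0\text{ for all }q\in Q\}$. Perturbing the right-hand sides by $b\in\ell_\infty(T)$ and $c^*\in X^*$ gives the *feasible set mappings*

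$$\mathcal F_P(b):=\{x\in Q: Ax\le\bar b+b\},\qquad \mathcal F_D(c^*):=\{\mu\ge0: c^*\in A^*\mu-\bar c^*+Q^\circ\}.$$

López, Ridolfi and Vera de Serio [1] studied $\mathcal F_D$ under the following condition.

**(A)** *There are a closed set $\widetilde Q$ with $Q=\mathbb R_+\widetilde Q$, a unit vector $\bar x^*\in X^*$ and numbers $r,R>0$ such that*

$$r\le\langle\bar x^*,q\rangle\le\|q\|\le R\quad\text{for all }q\in\widetilde Q.$$

Their main result [1, Theorem 18], together with its companions [1, Theorems 15 and 19(i)], says that under (A) every $\widehat\mu\in\mathcal F_D(0)$ satisfies

$$r\Delta_D\le\|D^*\mathcal F_D(0,\widehat\mu)\|\le\operatorname{lip}\mathcal F_D(0,\widehat\mu)\le R\Delta_D.\tag{1}$$

The number $\Delta_D$, written out in Theorem 7, is computed from the nominal data and vanishes exactly when $\widehat\mu$ is a strong Slater point. Our purpose is to give a direct proof of this result.

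The difficult inequality in (1) is the last one. In [1] it is obtained by estimating a quotient of distances along a sequence of perturbed systems. That argument needs the Robinson–Ursescu theorem, the extended Ascoli distance formula of Cánovas, López, Mordukhovich and Parra [2, Lemma 4.3], and the limiting procedure in the proof of [2, Theorem 4.6]. The lower estimate is reached through a description of the whole coderivative by the asymptotic Farkas lemma.

We need none of these results. A single separation in the *unperturbed* system produces a strong Slater point whose slack is large compared with its distance to $\widehat\mu$. This point remains feasible under small perturbations, and moving towards it gives the upper estimate. The lower estimate comes from passing to the limit in two affine inequalities. The proof of (1) consists of Lemma 1, Lemma 3 and Theorem 4, and it does not split into cases according to the Slater condition.

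The closest earlier work concerns primal systems. The formula for their modulus is due to [3] in the continuous semi-infinite case and to [2] in Banach spaces. It was extended in [4,5], again through the Ascoli formula, assuming bounded coefficients or a reflexive space. A second route uses the perfect regularity theory of Ioffe and Sekiguchi [6]; see Ioffe [7] and [5, Remark 13]. A third, by Mordukhovich and Nghia [8], uses minimization of differences of convex functions.

Our ingredients are classical. The convex combination argument is Robinson's [9,10]. The separation step is a form of the duality between the slope of a convex function and the least norm of its subgradients, familiar from error bounds [11]. The weak\* limit in the lower estimate is a shortened version of the one in [1, Theorem 15] and [4, Lemma 6]. Our contribution is to show that these steps, applied directly to the characteristic set, are enough.

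Section 2 recalls the definitions and proves two elementary facts on convex multifunctions. Section 3 writes both feasible set mappings as linear systems of the same type, and Section 4 proves the estimates for such systems. Sections 5 and 6 read off the primal and dual results. Section 6 also strengthens [1, Theorem 19(ii)] and shows that (1) is sharp.

## 2. Notation and basic definitions

Let $Z$ and $Y$ be real normed spaces. We write $\mathbb B$ for a closed unit ball, $\operatorname{conv}$ for the convex hull and $\operatorname{cl}^*$ for the weak\* closure. Each space is identified with its image in its bidual.

We use two textbook theorems [12, Theorems 3.15 and 3.4]. By the *Alaoglu theorem*, closed balls in a dual space are $w^*$-compact. By the *separation theorem*, two disjoint nonempty convex sets in a locally convex space, one compact and the other closed, are strongly separated by a continuous linear functional. In particular, $x\in Q$ if and only if $\langle q^*,x\rangle\le0$ for all $q^*\in Q^\circ$.

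Let $\mathcal M:Z\rightrightarrows Y$ have convex graph, and let $\widehat y\in\mathcal M(0)$. We call $\mathcal M$ *Lipschitz-like* around $(0,\widehat y)$ with *modulus* $\ell\ge0$ if, for some neighborhoods $U$ of $0$ and $V$ of $\widehat y$,

$$\mathcal M(z)\cap V\subset\mathcal M(z')+\ell\|z-z'\|\mathbb B\quad\text{for all }z,z'\in U.\tag{2}$$

The *exact Lipschitzian bound* $\operatorname{lip}\mathcal M(0,\widehat y)$ is the infimum of these moduli, and is $\infty$ if there are none. Since the graph is convex, the *coderivative* $D^*\mathcal M(0,\widehat y):Y^*\rightrightarrows Z^*$ is given by

$$v\in D^*\mathcal M(0,\widehat y)(u)\iff\langle v,z\rangle\le\langle u,y-\widehat y\rangle\quad\text{for all }(z,y)\in\operatorname{gph}\mathcal M.\tag{3}$$

Its norm is

$$\|D^*\mathcal M(0,\widehat y)\|:=\sup\{\|v\|:v\in D^*\mathcal M(0,\widehat y)(u),\ \|u\|\le1\}.$$

Both parts of the next lemma are known; see [13, Theorem 1.44] for (i) and [10] for (ii).

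**Lemma 1.** *Let $\mathcal M$ have convex graph and let $\widehat y\in\mathcal M(0)$.*

(i) *If $\ell$ is a modulus and $v\in D^*\mathcal M(0,\widehat y)(u)$, then $\|v\|\le\ell\|u\|$. Hence $\|D^*\mathcal M(0,\widehat y)\|\le\operatorname{lip}\mathcal M(0,\widehat y)$.*

(ii) *Let $\beta>0$ and $\theta\ge0$. If $\mathcal M(z)$ meets $\widehat y+\theta\mathbb B$ whenever $\|z\|\le\beta$, then $\operatorname{lip}\mathcal M(0,\widehat y)\le\theta/\beta$.*

**Proof.** (i) For each $z$ near $0$, (2) provides $y\in\mathcal M(z)$ with $\|y-\widehat y\|\le\ell\|z\|$. Then (3) gives $\langle v,z\rangle\le\ell\|u\|\|z\|$.

(ii) Fix $0<\varepsilon<\beta$. Take distinct $z,z'\in\varepsilon\mathbb B$ and $y\in\mathcal M(z)$ with $\|y-\widehat y\|\le\varepsilon$. Put

$$\lambda:=\frac{\|z'-z\|}{\beta-\varepsilon},\qquad z'':=z'+\frac{z'-z}{\lambda}.$$

Since $\|z''\|\le\beta$, there is $w\in\mathcal M(z'')$ with $\|w-\widehat y\|\le\theta$. We have $z'=(z+\lambda z'')/(1+\lambda)$, so convexity gives $y':=(y+\lambda w)/(1+\lambda)\in\mathcal M(z')$. Moreover,

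$$\|y'-y\|\le\lambda\|w-y\|\le\frac{\theta+\varepsilon}{\beta-\varepsilon}\,\|z'-z\|.$$

Thus $(\theta+\varepsilon)/(\beta-\varepsilon)$ is a modulus. Let $\varepsilon\downarrow0$. $\square$

## 3. The feasible set mappings as linear systems

A nonempty set $G\subset Z^*\times Y^*\times\mathbb R$ defines a mapping with convex graph,

$$\mathcal F(z):=\{y\in Y:\langle u,y\rangle-\alpha\ge\langle v,z\rangle\ \text{ for all }(v,u,\alpha)\in G\}.\tag{4}$$

Its *characteristic set* and its *least slack* at $y$ are

$$C:=\operatorname{conv}\{(u,\alpha):(v,u,\alpha)\in G\},\qquad m(y):=\inf_{(u,\alpha)\in C}\{\langle u,y\rangle-\alpha\}.$$

Given $\widehat y\in\mathcal F(0)$, so that $m(\widehat y)\ge0$, we set

$$S:=\{u\in Y^*:(u,\langle u,\widehat y\rangle)\in\operatorname{cl}^*C\},\qquad\Delta:=\sup_{u\in S}\|u\|^{-1},$$

with $\sup\emptyset:=0$ and $0^{-1}:=\infty$. Our only hypothesis on $G$ is the following.

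**(B)** *There are a unit vector $e\in Z$ and numbers $r,R>0$ such that every $(v,u,\alpha)\in G$ satisfies*

$$\|v\|\le R\qquad\text{and}\qquad\langle v,e\rangle+r\big(\langle u,\widehat y\rangle-\alpha\big)\ge r.\tag{5}$$

The second inequality holds when $\langle v,e\rangle\ge r$. It also holds when $v=0$ and the slack at $\widehat y$ is at least $1$. It therefore covers the perturbed constraints and the unperturbed cone constraints at once.

*The dual mapping.* Assume (A). Then $\mathcal F_D$ has the form (4) with $Z=X^*$, $Y=\ell_\infty(T)^*$ and

$$G_D:=\{(q,Aq,\langle\bar c^*,q\rangle):q\in\widetilde Q\}\cup\{(0,p,-1):p\in\ell_\infty(T)_+\}.$$

Indeed, the first family says that $\bar c^*+c^*-A^*\mu\in Q^\circ$. The second says that $\mu\ge0$, because $\ell_\infty(T)_+$ is a cone. Condition (B) holds with $e=\bar x^*$ and the constants of (A). The characteristic set is the one used in [1],

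$$C_D(0):=\operatorname{conv}\big(\{(Aq,\langle\bar c^*,q\rangle):q\in\widetilde Q\}\cup(\ell_\infty(T)_+\times\{-1\})\big).$$

*The primal mapping.* Let $\delta_t\in\ell_\infty(T)^*$ be evaluation at $t$. Then $\mathcal F_P$ has the form (4) with $Z=\ell_\infty(T)$, $Y=X$ and

$$G_P:=\{(-\delta_t,-a_t^*,-\bar b_t):t\in T\}\cup\{(0,-q^*,-1):q^*\in Q^\circ\}.$$

Here $\bar b$ need not be bounded. Condition (B) holds with $e\equiv-1$ and $r=R=1$. The characteristic set is $-C_P(0)$, where

$$C_P(0):=\operatorname{conv}\big(\{(a_t^*,\bar b_t):t\in T\}\cup(Q^\circ\times\{1\})\big).$$

The sign does not affect $\Delta$.

**Definition 1.** A *strong Slater point* of $\mathcal F_P$ at $0$ is an $x\in Q$ with $\inf_{t\in T}\{\bar b_t-\langle a_t^*,x\rangle\}>0$. A strong Slater point of $\mathcal F_D$ at $0$ is a $\mu\ge0$ with $\inf_{q\in\widetilde Q}\langle A^*\mu-\bar c^*,q\rangle>0$. The *strong Slater condition* holds if such a point exists.

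In both systems, a point satisfying all the inequalities of the second family has slack at least $1$ in each of them. Hence $y$ is a strong Slater point if and only if $m(y)>0$.

**Lemma 2.** *Let $G=G_P$, or let $G=G_D$ under* (A), *and let $\widehat y\in\mathcal F(0)$. If $\widehat y$ is a strong Slater point, then $S=\emptyset$ and $\Delta=0$. Otherwise $\Delta\in(0,\infty]$, and the supremum defining it is attained.*

**Proof.** The inequality $\langle u,\widehat y\rangle-\alpha\ge m(\widehat y)$ extends from $C$ to $\operatorname{cl}^*C$, so $m(\widehat y)>0$ forces $S=\emptyset$.

If $m(\widehat y)=0$, choose $(v_n,u_n,\alpha_n)\in G$ with $\langle u_n,\widehat y\rangle-\alpha_n\to0$. These triples eventually belong to the first family, so $(u_n)$ is bounded. It has a $w^*$-cluster point, which lies in $S$. Being nonempty and $w^*$-closed, $S$ has an element of least norm by the Alaoglu theorem. $\square$

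## 4. Lipschitzian bounds for a linear system

The next lemma converts a bound on $\Delta$ into a point with large slack.

**Lemma 3.** *Let $\mathcal F$ be given by* (4) *and let $\widehat y\in\mathcal F(0)$. If $\rho>0$ and $\Delta<1/\rho$, then there is $w\in Y$ with*

$$m(w)>\rho\|w-\widehat y\|.$$

**Proof.** The set $\{(u,\langle u,\widehat y\rangle):\|u\|\le\rho\}$ is convex and $w^*$-compact. It misses $\operatorname{cl}^*C$ because $\Delta<1/\rho$. Separation in the weak\* topology gives $(w,\tau)\in Y\times\mathbb R$ with

$$\inf_{(u,\alpha)\in C}\{\langle u,w\rangle-\tau\alpha\}>\sup_{\|u\|\le\rho}\langle u,w-\tau\widehat y\rangle=\rho\|w-\tau\widehat y\|.$$

Adding a positive multiple of $(\widehat y,1)$ to $(w,\tau)$ leaves the right-hand side unchanged. It does not decrease the left-hand side, since $m(\widehat y)\ge0$. We may therefore suppose that $\tau>0$, and division by $\tau$ finishes the proof. $\square$

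**Theorem 4.** *Let $\mathcal F$ be given by* (4), *let $\widehat y\in\mathcal F(0)$, and assume* (B). *Then*

$$r\Delta\le\|D^*\mathcal F(0,\widehat y)\|\le\operatorname{lip}\mathcal F(0,\widehat y)\le R\Delta.$$

**Proof.** The middle inequality is Lemma 1(i).

*Upper estimate.* If $m(w)>0$, the bound $\|v\|\le R$ shows that $w\in\mathcal F(z)$ whenever $\|z\|\le m(w)/R$. By Lemma 1(ii),

$$\operatorname{lip}\mathcal F(0,\widehat y)\le R\,\frac{\|w-\widehat y\|}{m(w)}.\tag{6}$$

Taking $w$ from Lemma 3, we get $\operatorname{lip}\mathcal F(0,\widehat y)\le R/\rho$ for every $\rho>0$ with $1/\rho>\Delta$. This is the last inequality.

*Lower estimate.* Let $u\in S$. Choose a net $(v_\nu,u_\nu,\alpha_\nu)$ in $\operatorname{conv}G$ such that $(u_\nu,\alpha_\nu)$ is $w^*$-convergent to $(u,\langle u,\widehat y\rangle)$. Since $\|v_\nu\|\le R$, we may pass to a subnet along which $v_\nu$ has a $w^*$-limit $v$.

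The inequality in (4) and the second inequality in (5) are affine and $w^*$-continuous in the triple. They therefore pass to convex combinations and to the limit, where they read

$$\langle u,y-\widehat y\rangle\ge\langle v,z\rangle\ \text{ for all }(z,y)\in\operatorname{gph}\mathcal F,\qquad\langle v,e\rangle\ge r.$$

By (3), we have found

$$v\in D^*\mathcal F(0,\widehat y)(u)\quad\text{with}\quad\|v\|\ge r.\tag{7}$$

Positive homogeneity gives $\|D^*\mathcal F(0,\widehat y)\|\ge r\|u\|^{-1}$, also when $u=0$. Take the supremum over $u\in S$. $\square$

The same proof contains the qualitative criteria.

**Corollary 5.** *Under the assumptions of Theorem 4, the following are equivalent:*

(i) *$\mathcal F$ is Lipschitz-like around $(0,\widehat y)$;*

(ii) *$D^*\mathcal F(0,\widehat y)(0)=\{0\}$;*

(iii) *$(0,0)\notin\operatorname{cl}^*C$;*

(iv) *$m(w)>0$ for some $w\in Y$.*

**Proof.** Lemma 1(i) gives (i) $\Rightarrow$ (ii). If (iii) fails, then $0\in S$, and (7) shows that (ii) fails. If (iii) holds, the closed set $S$ omits $0$, so $\Delta<\infty$ and Lemma 3 gives (iv). Finally, (6) gives (iv) $\Rightarrow$ (i). $\square$

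**Remark 1.** Theorem 4 requires neither reflexivity nor a bound on the coefficients $u$. With $r=R=1$ it applies to the block-perturbed systems of [4, Theorem 10], where one of these two hypotheses is imposed. See [7,8] for other treatments of right-hand side perturbations in general Banach spaces.

## 5. Lipschitzian stability of the primal problem

The following statement contains Theorems 6, 7 and 8 of [1].

**Theorem 6.** *For every $\widehat x\in\mathcal F_P(0)$,*

$$\operatorname{lip}\mathcal F_P(0,\widehat x)=\|D^*\mathcal F_P(0,\widehat x)\|=\sup\{\|x^*\|^{-1}:(x^*,\langle x^*,\widehat x\rangle)\in\operatorname{cl}^*C_P(0)\}.$$

*This value is zero if and only if $\widehat x$ is a strong Slater point. It is finite if and only if $D^*\mathcal F_P(0,\widehat x)(0)=\{0\}$, or equivalently, the strong Slater condition holds.*

**Proof.** Apply Theorem 4, Lemma 2 and Corollary 5 to $G_P$, for which $r=R=1$. $\square$

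## 6. Lipschitzian stability of the dual problem

### 6.1. Estimates of the Lipschitzian bound and the coderivative norm

We now obtain Theorems 15, 16, 18 and 19(i) of [1].

**Theorem 7.** *Assume* (A), *let $\widehat\mu\in\mathcal F_D(0)$, and put*

$$\Delta_D:=\sup\{\|b^{**}\|^{-1}:b^{**}\in\ell_\infty(T)^{**},\ (b^{**},\langle\widehat\mu,b^{**}\rangle)\in\operatorname{cl}^*C_D(0)\}.$$

(i) *If $\widehat\mu$ is a strong Slater point, then $\operatorname{lip}\mathcal F_D(0,\widehat\mu)=\|D^*\mathcal F_D(0,\widehat\mu)\|=\Delta_D=0$.*

(ii) *Otherwise the supremum is attained, possibly with value $\infty$, and*

$$0<r\Delta_D\le\|D^*\mathcal F_D(0,\widehat\mu)\|\le\operatorname{lip}\mathcal F_D(0,\widehat\mu)\le R\Delta_D.$$

(iii) *$\mathcal F_D$ is Lipschitz-like around $(0,\widehat\mu)$ if and only if $D^*\mathcal F_D(0,\widehat\mu)(0)=\{0\}$, or equivalently, the strong Slater condition holds. In that case $\Delta_D<\infty$ and*

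$$0\le\operatorname{lip}\mathcal F_D(0,\widehat\mu)-\|D^*\mathcal F_D(0,\widehat\mu)\|\le(R-r)\Delta_D.\tag{8}$$

**Proof.** Theorem 4 applied to $G_D$ is (1). Together with Lemma 2, it gives (i) and (ii). The equivalences in (iii) are those of Corollary 5. When they hold, all the terms of (1) are finite, and (8) follows by subtraction. $\square$

**Remark 2.** Theorem 16 of [1] assumes that $\widetilde Q$ is a closed bounded spanning set with $0\notin\operatorname{cl}\operatorname{conv}\widetilde Q$. By separation, this is the same as (A) for suitable $\bar x^*$, $r$ and $R$.

### 6.2. Equality of the two constants

Theorem 19(ii) of [1] is deduced there from [6, Proposition 5], under the additional hypothesis that $\mathcal F_D^{-1}(\ell_\infty(T)^*_+)$ has nonempty interior. Applying Section 4 to one constraint at a time gives a direct proof that does not need this hypothesis. Condition (A) is not assumed.

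**Theorem 8.** *Suppose that $\Sigma:=\{q\in Q:\|q\|=1\}$ is $w^*$-closed in $X^{**}$. Then, for every $\widehat\mu\in\mathcal F_D(0)$,*

$$\operatorname{lip}\mathcal F_D(0,\widehat\mu)=\|D^*\mathcal F_D(0,\widehat\mu)\|.$$

**Proof.** If $Q=\{0\}$, then $\mathcal F_D$ is constant and both sides vanish. Otherwise $\Sigma$ is nonempty, and it is weakly compact by the Alaoglu theorem. Let $\rho>0$ satisfy $\|D^*\mathcal F_D(0,\widehat\mu)\|<1/\rho$. By Lemma 1(i), it suffices to show that $\operatorname{lip}\mathcal F_D(0,\widehat\mu)\le1/\rho$.

For $q\in\Sigma$, let $\mathcal F_q$ be the mapping (4) obtained by putting $\{q\}$ in place of $\widetilde Q$ in the definition of $G_D$. It satisfies (B) at $\widehat\mu$ with $r=R=1$ and with $e$ a Hahn–Banach norming functional of $q$. Its graph contains $\operatorname{gph}\mathcal F_D$. By Theorem 4 and (3), its number $\Delta$ therefore satisfies

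$$\Delta\le\|D^*\mathcal F_q(0,\widehat\mu)\|\le\|D^*\mathcal F_D(0,\widehat\mu)\|<1/\rho.$$

Lemma 3 provides $w\ge0$ with $\langle A^*w-\bar c^*,q\rangle>\rho\|w-\widehat\mu\|$. Choose $\theta>\|w-\widehat\mu\|$ such that $\langle A^*w-\bar c^*,q\rangle>\rho\theta$.

This strict inequality persists on a weak neighborhood of $q$. By compactness, there are finitely many such pairs $(w_i,\theta_i)$ whose neighborhoods cover $\Sigma$. Put

$$\theta_0:=\min_i\theta_i,\qquad\mu_i:=\widehat\mu+\frac{\theta_0}{\theta_i}(w_i-\widehat\mu).$$

Then $\mu_i\ge0$ and $\|\mu_i-\widehat\mu\|\le\theta_0$. Since $A^*\widehat\mu-\bar c^*$ is nonnegative on $Q$,

$$\max_i\,\langle A^*\mu_i-\bar c^*,q\rangle>\rho\theta_0\quad\text{for all }q\in\Sigma.\tag{9}$$

The convex set $K:=\operatorname{conv}\{A^*\mu_i-\bar c^*\}_i+Q^\circ$ is $w^*$-closed, being the sum of a compact set and a $w^*$-closed set. If $c^*\notin K$, separation gives a unit vector $q\in X$ with

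$$\langle c^*,q\rangle>\sup_{k^*\in K}\langle k^*,q\rangle.$$

Finiteness of this supremum forces $q\in Q$, and (9) then yields $\|c^*\|>\rho\theta_0$.

Consequently, every $c^*$ with $\|c^*\|\le\rho\theta_0$ lies in $K$. For such $c^*$, the set $\mathcal F_D(c^*)$ contains a convex combination of the $\mu_i$, so it meets $\widehat\mu+\theta_0\mathbb B$. Lemma 1(ii) gives $\operatorname{lip}\mathcal F_D(0,\widehat\mu)\le1/\rho$. $\square$

The two constants agree in Examples 3–5 of [1]. They need not agree for general convex multifunctions, which is the issue addressed by perfect regularity in [6]. The next example shows that they can differ for $\mathcal F_D$ under (A), and that the upper bound in (8) is attained for every ratio $R/r>1$. It uses the familiar device of a convex function on a Hilbert space that is Gâteaux but not Fréchet differentiable at a point.

**Example 1.** Let $X=\mathbb R\times\ell_2$ with its Hilbert norm, and let $(e_n)$ be the canonical basis of $\ell_2$. Fix $\kappa>0$ and take

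$$Q=\{(s,x):x\ge0,\ \|x\|\le\kappa s\},\qquad\widetilde Q=\{(s,x)\in Q:s=1\}.$$

Condition (A) holds with $\bar x^*=(1,0)$, $r=1$ and $R=\sqrt{1+\kappa^2}$. Let $T=\{t_0\}$, $a_{t_0}^*=(1,0)$ and $\bar c^*=(1,-d)$, where $d_n=2^{-n}$. Maximizing $\langle\bar c^*+(\gamma,h),q\rangle$ over $q\in\widetilde Q$ gives

$$\mathcal F_D(\gamma,h)=\{\mu\in\mathbb R_+:\mu\ge\varphi(\gamma,h)\},\qquad\varphi(\gamma,h):=1+\gamma+\kappa\|(h-d)^+\|,$$

where the positive part is taken coordinatewise. Let $\widehat\mu=1=\varphi(0,0)$.

Suppose that $(s,x)\in D^*\mathcal F_D(0,1)(u)$. Testing (3) at the graph points $((\gamma,0),1+\gamma)$, $|\gamma|\le1$, gives $s=u$. Testing it at $((0,\pm d_ne_n),1)$ gives $x_n=0$ for every $n$. Hence $\|D^*\mathcal F_D(0,1)\|\le1$.

Now put $z_n:=(0,d_ne_n)$ and $z_n':=z_n+\frac1n(1,\kappa e_n)$. Both sequences tend to $0$, and

$$1\in\mathcal F_D(z_n),\qquad\mathcal F_D(z_n')=[1+R^2/n,\infty),\qquad\|z_n'-z_n\|=R/n.$$

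Every modulus in (2) is therefore at least $R$. Comparing these two bounds with (1), we obtain $\Delta_D=1$ and

$$r\Delta_D=\|D^*\mathcal F_D(0,1)\|=1<\sqrt{1+\kappa^2}=\operatorname{lip}\mathcal F_D(0,1)=R\Delta_D.$$

Here $X$ is a Hilbert space, $\widetilde Q$ is a weakly compact base of $Q$, $\mu=2$ is a strong Slater point, and $\mathcal F_D(c^*)\ne\emptyset$ for all $c^*$. Even taken together, these properties cannot replace the hypothesis on $\Sigma$ in Theorem 8.
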